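\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\opt}[1]{\overline{#1}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\Zsafe}{Z_{\text{safe}}}
\newcommand{\Zunsafe}{\hat{Z}_{\text{unsafe}}}
\newcommand{\Zexplore}{Z_{\text{explore}}}
\newcommand{\Zedge}{Z_{\text{edge}}}
\newcommand{\Ztight}{Z_{\text{tight}}}
\newcommand{\Zgoal}{\opt{Z}_{\text{goal}}}
\newcommand{\Vgoal}{\opt{V}_{\text{goal}}}
\newcommand{\Tgoal}{\opt{T}_{\text{goal}}}
\newcommand{\pigoal}{\opt{\pi}_{\text{goal}}}
\newcommand{\piexplore}{\opt{\pi}_{\text{explore}}}
\newcommand{\piswitch}{\opt{\pi}_{\text{switch}}}
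\newcommand{\pisafe}{\pi^*_{\text{safe}}}
\newcommand{\Hcom}{H_{\text{com}}}
\newcommand{\sinit}{s_{\text{init}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{Safe PAC-MDP Exploration Using Analogies:\\ A Proof by One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent exploring a safety-critical environment has to improve its behavior without ever taking a dangerous action.
Roderick, Nagarajan and Kolter showed that their algorithm, Analogous Safe-state Exploration (ASE), does so in Markov Decision Processes (MDPs) with unknown stochastic dynamics: with high probability it is always safe, and it is near-optimal on all but polynomially many steps.
Their proof follows each of ASE's three policies over blocks of steps and compares truncated values in several auxiliary MDPs.
We give a short proof based on a one-step inequality.
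Between model updates, a single potential with values in $[0,2]$ never decreases in expectation, and it gains a fixed amount at every suboptimal step.
Markov's inequality then bounds the number of such steps.
The argument covers the original parameter settings and yields a sharper bound.
\end{abstract}

\section{Introduction}

Picture a guide opening a route across a glacier.
She goes nowhere that she cannot come back from, and she judges doubtful snow by probing similar snow near camp.
She can lose time in three ways: walking to a test site, walking back to the route, or following a route that she has overrated.
To bound the total loss, we need not reconstruct her journeys.
It is enough to know that each lost hour brings her, on average, measurably closer to her next discovery, and that there are only so many discoveries to make.

This paper applies that reasoning to Analogous Safe-state Exploration (ASE), the reinforcement learning algorithm of \citet{rnk}, whom we abbreviate as RNK.
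Their main theorem says that ASE is safe along its whole trajectory and is Probably Approximately Correct in MDPs (PAC-MDP).
Its proof rests on nineteen lemmas.
The probabilistic part truncates value functions, builds hybrids of the true and optimistic models, converts value differences into escape probabilities, and counts several kinds of trials separately.

We make two contributions.
First, we replace that machinery by one potential.
While the agent travels toward a target, the potential is its optimistic value, scaled to have maximum one.
While it pursues reward, the potential measures how far it overestimates its own future return.
In both cases, \emph{discounting forces the potential upward} until something new is learned.
We also shorten the combinatorial part by describing ASE's safe set through one maximality property.
Apart from elementary probability and the contraction principle, we use only Hoeffding's inequality.

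Second, the proof gives a better bound.
The travel horizon and the accuracy term are added instead of multiplied, a factor $\ln(1/\delta)$ disappears, and fewer samples per state-action pair suffice.
The published formulation contains some misprints and two conventions that its proof uses tacitly; Appendix~\ref{sec:reading} says how we read each of them.

\section{Related Work}

\textbf{Safe reinforcement learning.}
Defining safety through the ability to return goes back at least to \citet{moldovan}, and \citet{turchetta} grow a returnable safe set under deterministic dynamics.
The closest work to ours is that of RNK, and we know of no other proof of their theorem.
The model, assumptions and algorithm below are theirs.
So are the arguments for recovering supports and for discarding unsafe edges, which we reprove in condensed form in Lemmas~\ref{lem:models} and~\ref{lem:plan}.

\textbf{PAC-MDP learning.}
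The usual way to bound the sample complexity of exploration \citep{kakade} is to show that, over a block of steps, the agent either performs well or is likely to meet an unknown pair \citep{kearns,strehl}.
RNK take this route.
We instead subtract the Bellman equation of the learning algorithm from the optimistic one, a familiar step in regret analysis \citep{he}.
We then discard small errors, in the spirit of the clipping used by \citet{zhang}.
Our lower bound on the optimistic travel value is a multiplicative analogue of the bound on value span by diameter in \citet{jaksch}.
Turning drift into a tail bound with an exponential supermartingale is classical \citep{hajek}.
What we add is a potential that handles all three of ASE's policies, and the changes between them, at once.

\textbf{End components.}
In verification, communicating sets are called end components, and maximal ones are found by repeated pruning \citep{dealfaro}.
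\citet{ashok} detect them from samples, given a lower bound on nonzero transition probabilities.
Lemma~\ref{lem:safe} treats ASE's safe-set routine as such a pruning.

\section{Problem Setup}

The environment is a finite MDP $\langle S,A,R,T,\gamma\rangle$ with $|S|\ge2$, initial state $\sinit$ and discount $\gamma\in(0,1)$.
We write $x=(s,a)$ for a state-action pair, and $x_t=(s_t,a_t)$ for the pair taken at time $t$.
The reward $R(x)\in[-1,1]$ is known, and a negative reward signals danger.
The next-state distribution $T(x)$ is unknown; the states in its support are the \emph{successors} of $x$.
For a distribution $q$ and a function $f$ on $S$, put $qf=\sum_s q(s)f(s)$, with $0\cdot(-\infty)=0$.

\textbf{Analogies.}
For all pairs $x,y$, the agent knows a map $\alpha_{xy}:S\to S$ and a number $\Delta(x,y)$ with
\begin{equation}\label{eq:analogy}
\sum_{s'\in S}\bigl|T(x,s')-T(y,\alpha_{xy}(s'))\bigr|\le\Delta(x,y).
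\end{equation}
The map is a matching of outcomes, in that no two states are sent to the same successor of $y$ (see Appendix~\ref{sec:reading}).
We take $\alpha_{xx}$ to be the identity and $\Delta(x,x)=0$.

\textbf{State-action sets.}
For $Z\subset S\times A$, we call $s$ a state of $Z$, and write $s\in Z$, if some $(s,a)$ belongs to $Z$.
Let $\Pi(Z)$ consist of the policies that choose a pair of $Z$ at every state of $Z$.

\begin{definition}
A set $Z$ is \textbf{closed} if all successors of its pairs are states of $Z$.
A closed set is \textbf{safe} if $R\ge0$ on it.
A closed set is \textbf{communicating} if, for each $s'\in Z$, some policy in $\Pi(Z)$ reaches $s'$ almost surely from every state of $Z$.
\end{definition}

\textbf{Safe-PAC-MDP.}
The agent is given an initial set $Z_0$.
Let $\Zsafe$ consist of the pairs starting from which some policy, almost surely, takes a pair of $Z_0$ and never receives a negative reward.
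In particular, $R\ge0$ on $\Zsafe$.
The benchmark $\pisafe$ maximizes the value at $\sinit$ over $\Pi(\Zsafe)$.
Let $p_t=(s_0,a_0,\dots,s_t)$ be the history and $\E_t$ the expectation given $p_t$.
The value of an algorithm $\mathcal A$, with all its future learning included, is
\[
V^{\mathcal A}(p_t)=\E_t\sum_{k\ge0}\gamma^kR(x_{t+k}).
\]

\begin{definition}
Step $t$ is \textbf{suboptimal} if $V^{\mathcal A}(p_t)<V^{\pisafe}(s_t)-\epsilon$.
An algorithm is \textbf{Safe-PAC-MDP} if, given $\epsilon,\delta\in(0,1]$, the following holds with probability at least $1-\delta$.
All its rewards are nonnegative, and its number of suboptimal steps (its sample complexity) is at most a polynomial in $|S|$, $|A|$, $1/\epsilon$, $1/\delta$, $1/(1-\gamma)$ and the quantities $1/\tau$ and $\Hcom$ below.
\end{definition}

\subsection{Assumptions}

We work under the five assumptions of RNK.

\begin{assumption}[Initial set]\label{as:init}
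$Z_0$ is safe and communicating, and $\sinit\in Z_0$.
\end{assumption}

\begin{assumption}[Benchmark set]\label{as:safe}
$\Zsafe$ is communicating.
\end{assumption}

\begin{assumption}[Communication time]\label{as:com}
There is an integer $\Hcom\ge1$, polynomial in $|S|$ and $|A|$, with the following property.
If $Z$ is communicating and $s'\in Z$, some policy in $\Pi(Z)$ reaches $s'$ within $\Hcom$ steps with probability at least $1/2$, from every state of $Z$.
\end{assumption}

\begin{assumption}[No rare transitions]\label{as:tau}
Every nonzero transition probability is at least a known $\tau\in(0,1]$.
\end{assumption}

\begin{assumption}[Analogies along return paths]\label{as:sim}
Let $Z\supset Z_0$ be safe, and let $e\in\Zsafe\setminus Z$ be a pair whose state is in $Z$.
Then there is a policy in $\Pi(\Zsafe)$ that, after $e$ is taken, returns almost surely to a state of $Z$, and for which the following holds.
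If $\tilde Z$ is the set of pairs that can be taken before this return, $e$ included, then every $x\in\tilde Z$ has some $y\in Z$ with $\Delta(x,y)\le\tau/4$.
\end{assumption}

\section{Analogous Safe-state Exploration}

Algorithm~\ref{alg:ase} recalls ASE, and Appendix~\ref{sec:method} specifies its subroutines.
The agent records the first $m$ outcomes of each pair.
We call $x$ \emph{known} once its count $n(x)$ has reached $m$.
Taking a known pair changes nothing that the agent stores.

\textbf{Sets and policies.}
The set $\hZ$ holds the pairs certified as safe, and $\Zunsafe$ holds those ruled out.
The policy $\pigoal$ maximizes reward optimistically while avoiding $\Zunsafe$, and $\Zgoal$ is the set of pairs that it can take from $\sinit$ in its optimistic model.
If some of these are not yet certified, ASE selects a set $\Zexplore\subset\hZ$ of informative pairs.
The policies $\piexplore$ and $\piswitch$ travel inside $\hZ$ toward $\Zexplore$ and $\Zgoal$, respectively.

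\begin{algorithm}[ht]
\caption{ASE \citep{rnk}}\label{alg:ase}
\begin{algorithmic}
\State Set $\hZ\gets Z_0$, $\Zunsafe\gets\{x:R(x)<0\}$, $s_0\gets\sinit$, and all counts to zero.
\State Run \textsc{Intervals}, \textsc{Expand}, \textsc{Plan} and \textsc{Travel}.
\For{$t=0,1,2,\dots$}
\State $a_t\gets\begin{cases}
\piexplore(s_t)&\text{if }\Zgoal\not\subset\hZ\quad\text{(explore mode)},\\
\piswitch(s_t)&\text{if }\Zgoal\subset\hZ\text{ and }s_t\notin\Zgoal\quad\text{(switch mode)},\\
\pigoal(s_t)&\text{if }\Zgoal\subset\hZ\text{ and }s_t\in\Zgoal\quad\text{(goal mode)}.
\end{cases}$
\State Take $a_t$ and observe $s_{t+1}$.
\If{$n(x_t)<m$}
\State Record the outcome, increment $n(x_t)$, and rerun the four subroutines.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

The first part of the following theorem is what our argument proves directly.
The second part is Theorem~1 of RNK.

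\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:init}--\ref{as:sim} hold.
Let $c\in(0,1/4]$, $\epsilon,\delta\in(0,1]$ and $H\ge\Hcom$, and put
\[
\kappa=\tfrac14\min\{c/H,\ \epsilon(1-\gamma)^2\},\qquad \eta=\min\{\kappa,\ \tau/4\}.
\]
Run ASE with $\gamma_{\text{explore}}=\gamma_{\text{switch}}=c^{1/H}$, with $\delta_T=\delta/(2|S||A|m)$, and with any integer
\begin{equation}\label{eq:m}
m\ge\frac4{\eta^2}\Bigl(|S|+\ln\frac{8|S||A|}{\eta^2\delta}\Bigr).
\end{equation}
Then, with probability at least $1-\delta$, every reward is nonnegative and at most $7m|S||A|/\kappa$ steps are suboptimal.

In particular, fix $c$, let $\tilde\epsilon=\min\{\tau,\epsilon(1-\gamma)^2,1/H^2\}$, and take
\[
H=\Theta\Bigl(\max\Bigl\{\Hcom\log\Hcom,\ \frac1{1-\gamma}\ln\frac1{\epsilon(1-\gamma)}\Bigr\}\Bigr),
\qquad
m=\Theta\Bigl(\frac{|S|}{\tilde\epsilon^2}+\frac1{\tilde\epsilon^2}\ln\frac{|S||A|}{\tilde\epsilon\delta}\Bigr),
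\]
with large enough constants.
Then ASE is Safe-PAC-MDP with sample complexity
\[
O\Bigl(\frac{Hm|S||A|}{\epsilon(1-\gamma)}\ln\frac1\delta\Bigr).
\]
\end{theorem}

As usual, logarithms inside asymptotic notation are taken to be at least $1$.
For fixed $c$, the first part gives the bound
\[
O\Bigl(m|S||A|\Bigl(H+\frac1{\epsilon(1-\gamma)^2}\Bigr)\Bigr),
\]
and it needs model accuracy of order $1/H$ where RNK need $1/H^2$.

The proof, in Appendix~\ref{sec:proofs}, uses one observation twice: if a nonnegative quantity is at most a discount factor times its expected next value, then it grows in expectation, in proportion to its size.
In explore and switch mode, a known pair earns no travel reward, so the optimistic travel value is such a quantity, up to a small model error.
It is never small, because Assumption~\ref{as:com} keeps it above a constant fraction of its maximum.
In goal mode, the reward cancels from the difference between the optimistic value and $V^{\mathcal A}$, so the excess of that difference over $\epsilon/2$ is such a quantity.
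By optimism, it is not small at a suboptimal step.
Both quantities are bounded, and only a model update can interrupt their growth.
There are at most $m|S||A|$ updates.

\section{Conclusion}

The guarantee for ASE follows from a maximality property of its safe set and a one-step drift inequality.
In particular, the horizon $H$ has to cover only the communication time, and can be chosen independently of $\epsilon$ and $\gamma$.
We have not tried to optimize the dependence on $|S|$ or $1/(1-\gamma)$.
It would be interesting to combine the potential with variance-sensitive confidence sets.

\appendix

\section{Notation and Elementary Facts}

A \emph{path in $Z$} is a sequence of states in which each step goes from a state $s$ to a successor of some $(s,a)\in Z$.
Paths of length zero are allowed.

\begin{fact}\label{fact:graph}
A closed set $Z$ is communicating if and only if each of its states has a path in $Z$ to each other one.
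\end{fact}

\begin{proof}
Necessity is clear.
For sufficiency, fix a target and choose at every other state the first action of a shortest path to it.
From any state of $Z$, this policy hits the target within $|S|$ steps with probability at least $\tau^{|S|}$.
It stays in $Z$, so it hits the target almost surely.
\end{proof}

\begin{fact}[\citealp{weissman}]\label{fact:l1}
The empirical distribution $\hat q$ of $n$ independent samples from a distribution $q$ on $S$ satisfies
$\mathrm P(\|\hat q-q\|_1>\lambda)\le(2^{|S|}-2)e^{-n\lambda^2/2}$ for all $\lambda>0$.
\end{fact}

\begin{proof}
If $\|\hat q-q\|_1>\lambda$, then $\hat q(S')-q(S')>\lambda/2$ for some nonempty proper subset $S'$ of $S$.
For each $S'$, the inequality of \citet{hoeffding} bounds the probability of this by $e^{-2n(\lambda/2)^2}$.
\end{proof}

\section{Methodology}\label{sec:method}

This appendix specifies the subroutines of ASE.
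Ties are broken by any fixed rule.
If incorrect confidence intervals leave a subroutine undefined, the agent may act arbitrarily from then on.

\subsection{Confidence intervals}

\textsc{Intervals}.
Let $\hat T(y)$ be the empirical distribution of the recorded outcomes of $y$, and let
\[
\hat\epsilon(y)=\sqrt{2\bigl[\ln(2^{|S|}-2)-\ln\delta_T\bigr]/n(y)}.
\]
If $n(y)=0$, take $\hat T(y)=0$ and $\hat\epsilon(y)=\infty$.
For each $x$, choose $y$ to minimize $\hat\epsilon(y)+\Delta(x,y)$.
Call the minimum $w(x)$, and set $\tilde T(x,s')=\hat T(y,\alpha_{xy}(s'))$.
The set $C(x)$ of \emph{candidates} consists of the distributions $q$ such that
\begin{enumerate}
\item[(C1)] $\|q-\tilde T(x)\|_1\le w(x)$;
\item[(C2)] $\supp q\subset\supp\tilde T(x)$, if $w(x)<\tau$;
\item[(C3)] $q$ is supported on the states of $Z_0$, if $x\in Z_0$.
\end{enumerate}
We call $x$ \emph{tight} if $w(x)<\tau/2$, and write $\Ztight$ for the set of tight pairs with $R\ge0$.
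The widths $w(x)$ never increase, so $\Ztight$ only grows.

\subsection{Optimistic policies}

Given a reward $r$ with values in $[-\infty,1]$ and a discount $\beta\in(0,1)$, start from $V_0=0$ and iterate
\[
V_{k+1}(s)=\max_{a\in A,\ q\in C(s,a)}\bigl[r(s,a)+\beta\,qV_k\bigr].
\]
The sets $\{V_k=-\infty\}$ increase, since the first is empty and each is a monotone function of the one before.
Once they stabilize, the iteration is a $\beta$-contraction on the remaining states.
So $V_k$ converges to an \emph{optimistic value} $\opt V\le1/(1-\beta)$ satisfying
\begin{equation}\label{eq:bellman}
\opt V(s)=\max_{a\in A,\ q\in C(s,a)}\bigl[r(s,a)+\beta\,q\opt V\bigr].
\end{equation}
A maximizing $a$ and $q$ define the optimistic policy $\opt\pi(s)$ and transition $\opt T(s,\opt\pi(s))$.
Like RNK, we assume that these are computed exactly.

\subsection{Algorithms}

\textsc{Expand}.
Start with $Y=\hZ\cup\Ztight$.
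Delete pairs $x=(s,a)$ of $Y\setminus\hZ$ from $Y$, in any order, for as long as one of the following rules applies, with successors read from $\tilde T$:
\begin{enumerate}
\item[(E1)] no path in $Y\setminus\hZ$ leads from a state of $\hZ$ to $s$;
\item[(E2)] no path in $Y\setminus\hZ$ leads from a successor of $x$ to a state of $\hZ$;
\item[(E3)] some successor of $x$ is not a state of $Y$.
\end{enumerate}
Then set $\hZ\gets Y$.

\medskip\noindent
\textsc{Plan}. Repeat the following steps.
\begin{enumerate}
\item Compute the optimistic $\Vgoal,\pigoal,\Tgoal$ for discount $\gamma$ and the reward that is $-\infty$ on $\Zunsafe$ and $R$ elsewhere.
Let $\Zgoal$ be the set of pairs that $\pigoal$ can take from $\sinit$ under $\Tgoal$.
If $\Zgoal\subset\hZ$, stop.
\item Let $\Zedge=\{(s,a)\in\Zgoal\setminus\hZ:s\in\hZ\}$ and $\Zexplore=\emptyset$.
Search breadth-first from $\Zedge$.
At a tight pair $x$, enqueue all unvisited pairs outside $\hZ\cup\Zunsafe$ whose state is in $\supp\tilde T(x)$.
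At any other pair $x$, add to $\Zexplore$ all $y\in\hZ$ with $\Delta(x,y)\le\tau/4$.
End the search when a level finishes with $\Zexplore\ne\emptyset$, or when the queue is empty.
\item If $\Zexplore\ne\emptyset$, stop. Otherwise add $\Zedge$ to $\Zunsafe$.
\end{enumerate}

\noindent
\textsc{Travel}.
For a target $G\subset\hZ$, let $r_G$ equal $1$ on $G$, $0$ on $\hZ\setminus G$, and $-\infty$ elsewhere.
If $\Zgoal\not\subset\hZ$, let $\piexplore$ be the optimistic policy for $r_G$ with $G=\Zexplore$ and discount $\gamma_{\text{explore}}$.
Otherwise let $\piswitch$ be the optimistic policy for $r_G$ with $G=\Zgoal$ and discount $\gamma_{\text{switch}}$.

\subsection{Regarding the published formulation}\label{sec:reading}

Algorithm and lemma numbers in this subsection are those of RNK.
We have made explicit two conventions on which their proof relies.
\begin{enumerate}
\item \emph{Analogies match outcomes.}
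RNK transfer confidence intervals by the triangle inequality, which requires that no successor of $y$ be counted twice.
This holds in their examples, and without it ASE need not be defined.
For instance, let $x$ and $y$ each have three equally likely successors, and let $\alpha_{xy}$ send those of $x$ to one successor $u$ of $y$, with $\Delta(x,y)=0$.
A correct interval permits $\hat T(y,u)=1/3+\hat\epsilon(y)/2$.
The estimate transferred from $y$ then has mass $1+3\hat\epsilon(y)/2$, and no distribution satisfies (C1).
\item \emph{Reachability is tested through the new pairs.}
Their Algorithm~2 also scans the estimated successors of pairs already in $\hZ$.
The proof of their Lemma~4 treats every scanned pair as tight, although pairs of $Z_0$ need not be.
Rule (E1) omits this scan.
When the scanned supports are correct it adds nothing, because $\hZ$ is closed.
\end{enumerate}

The other differences are misprints.
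We restore the discount in $V^{\mathcal A}$ and the direction of the inequality that defines a suboptimal step.
We include $\Delta$ in the width $w$, as the proofs of their Lemmas~2 and~8 do.
We settle equality at $\tau/2$ and $\tau/4$ in their Algorithm~4 so that it agrees with their Algorithm~2 and with Assumption~\ref{as:sim}.
For $\tilde Z$ and $\Zgoal$ we follow the definitions that they give in words.
Finally, $\delta$ appears in the logarithm in $m$, as it does in their Lemma~16; otherwise no pair could become tight when $\delta$ is small.

\section{Proof Outline}

Lemmas~\ref{lem:models}--\ref{lem:plan} describe what ASE has computed when its intervals are correct.
Lemmas~\ref{lem:travel} and~\ref{lem:goal} give the drift.
Each lemma depends only on earlier ones.
The table is for comparison only, as no result of RNK is used.
Their Lemmas~1, 7 and~11 concern computation, which is not part of the theorem.

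\begin{center}
\begin{tabular}{lll}
\toprule
Purpose & Here & In RNK\\
\midrule
Candidates are accurate and optimistic & Lemma~\ref{lem:models} & Lemmas 2, 16, 19\\
$\hZ$ is a maximal communicating set & Fact~\ref{fact:graph}, Lemma~\ref{lem:safe} & Lemmas 3--6\\
Planning discards no safe pair & Lemma~\ref{lem:plan} & Lemmas 8--10\\
Suboptimal steps make progress & Lemmas~\ref{lem:travel}, \ref{lem:goal} & Lemmas 12--15, 17, 18\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

Call a history \emph{admissible} if $\|\hat T(y)-T(y)\|_1\le\hat\epsilon(y)$ has held for every $y$ at all times so far.
All five lemmas concern admissible histories and the parameters in the first part of Theorem~\ref{thm:main}.
We derive the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I_t$ be the indicator that $p_t$ is admissible.
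It is determined by $p_t$ and decreases to a limit $I_\infty$.
Put $N=m|S||A|$, which bounds the number of updates.

\medskip\noindent\textbf{Admissibility.}
Draw in advance an independent sequence of outcomes for each pair, and reveal the next one at each visit.
By Fact~\ref{fact:l1}, the interval built from the first $n$ outcomes of a given pair fails with probability at most $\delta_T$.
A union bound over the pairs and over $1\le n\le m$ gives $\mathrm P(I_\infty=0)\le N\delta_T=\delta/2$.

\medskip\noindent\textbf{Safety.}
Suppose that $I_t=1$ and $s_t\in\hZ$, as is the case at $t=0$.
In goal mode, $x_t\in\Zgoal\subset\hZ$.
In the other modes the target is a nonempty subset of $\hZ$, by Lemma~\ref{lem:plan} or because $\sinit\in\Zgoal$, and so $x_t\in\hZ$ by Lemma~\ref{lem:travel}.
The set $\hZ$ is safe by Lemma~\ref{lem:safe} and never shrinks.
Hence $R(x_t)\ge0$ and $s_{t+1}\in\hZ$.
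By induction, all rewards are nonnegative if $I_\infty=1$.

\medskip\noindent\textbf{The potential.}
Lemma~\ref{lem:travel} supplies a function $W_G$ for the current target $G$, and Lemma~\ref{lem:goal} supplies a quantity $F_t$.
Both take values in $[0,1]$.
Set $\Phi_t=0$ if $I_t=0$, and otherwise
\[
\Phi_t=\begin{cases}
W_G(s_t)&\text{in explore or switch mode},\\
1+F_t&\text{in goal mode}.
\end{cases}
\]
Thus $0\le\Phi_t\le2$.
Let $b_t$ be the indicator that step $t$ is suboptimal, which is also determined by $p_t$.
We claim that
\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}\ge\Phi_t+\kappa b_t\qquad\text{whenever $I_t=1$ and $x_t$ is known.}
\end{equation}
Such a step causes no update, so $I_{t+1}=1$ and all sets and policies stay as they are.
\begin{itemize}
\item In explore mode the next step is again in explore mode.
Since $x_t$ is known, Lemma~\ref{lem:plan} gives $x_t\notin\Zexplore$, and Lemma~\ref{lem:travel} gives \eqref{eq:drift}.
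\item In switch mode the next step is in switch or goal mode, and in both cases $\Phi_{t+1}\ge W_G(s_{t+1})$.
Since $x_t\notin\Zgoal$, Lemma~\ref{lem:travel} again gives \eqref{eq:drift}.
\item In goal mode, \eqref{eq:drift} is Lemma~\ref{lem:goal}.
\end{itemize}

\noindent\textbf{PAC-MDP.}
Let $U_t$ count the updates before time $t$, and let $B_t$ count the suboptimal steps before time $t$ at which a known pair was taken.
Then
\[
X_t=I_t\,(3-\Phi_t)\,3^{-U_t}\,e^{\kappa B_t/3}
\]
is a supermartingale.
Indeed, once $I_t=0$ it stays at zero.
At an update, the factor $3-\Phi_t\in[1,3]$ at most triples, while $3^{-U_t}$ is divided by three.
At any other step, \eqref{eq:drift} gives
\[
\E_t[3-\Phi_{t+1}]\le3-\Phi_t-\kappa b_t\le(3-\Phi_t)(1-\kappa b_t/3)\le(3-\Phi_t)e^{-\kappa b_t/3}.
\]
Since $X_0\le3$ and $U_t\le N$, we get $\E[I_\infty e^{\kappa B_t/3}]\le3^{N+1}$ for all $t$, and for $t=\infty$ by monotone convergence.
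By Markov's inequality and the admissibility bound, with probability at least $1-\delta$ we have both $I_\infty=1$ and
\[
B_\infty\le\frac3\kappa\Bigl(N\ln3+\ln\frac6\delta\Bigr).
\]
At most $N+B_\infty$ steps are suboptimal.
As $\ln(6/\delta)\le m\le N$ and $\kappa\le1/4$, this is at most $7N/\kappa$.

\medskip\noindent\textbf{The original parameters.}
In the second part of the theorem, $H\ge\Hcom\ge1$.
Hence $\eta\ge c\tilde\epsilon/4$, and the stated $m$ satisfies \eqref{eq:m}.
Also $1/(1-\gamma)=O(H)$, so $1/\kappa=O\bigl(H/(\epsilon(1-\gamma))\bigr)$.
The stated bound follows, and it is polynomial in the required quantities.
\end{proof}

\subsection{Proofs about the confidence intervals}

We begin with what admissibility says about the candidates.

\begin{lemma}\label{lem:models}
The following hold for every pair $x$.
\begin{enumerate}
\item[(a)] $T(x)\in C(x)$.
\item[(b)] If $x$ is tight, then $T(x)$, $\tilde T(x)$ and all $q\in C(x)$ have the same support.
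\item[(c)] If $x$ is known, then every $x'$ with $\Delta(x',x)\le\tau/4$ is tight, including $x$ itself.
Moreover, $qf\le T(x)f+\kappa L$ whenever $q\in C(x)$ and $f$ takes values in $[0,L]$ on the successors of $x$.
\end{enumerate}
In addition, the optimistic value $\opt V$ for a reward $r$ and discount $\beta$ has the following property.
\begin{enumerate}
\item[(d)] If $Z$ is closed and $r\ge0$ on $Z$, then on the states of $Z$ the value $\opt V$ is at least the true $(r,\beta)$-value of any policy in $\Pi(Z)$.
In particular, it lies in $[0,1/(1-\beta)]$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be the pair from which $\tilde T(x)$ was transferred, and write $\alpha=\alpha_{xy}$.

(a) Both $T(y)$ and $\hat T(y)$ vanish outside the successors of $y$, and $\alpha$ hits each successor at most once.
So \eqref{eq:analogy} gives $\|T(x)-\tilde T(x)\|_1\le\Delta(x,y)+\|T(y)-\hat T(y)\|_1\le w(x)$, which is (C1).
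If $w(x)<\tau$ and $\tilde T(x,s')=0$, then $T(x,s')<\tau$, so $T(x,s')=0$; this is (C2).
Condition (C3) holds because $Z_0$ is closed.

(b) We have $\supp T(x)\subset\supp q\subset\supp\tilde T(x)\subset\supp T(x)$.
The first inclusion holds because $\|q-T(x)\|_1\le2w(x)<\tau$, and the second is (C2).
For the third, if $\tilde T(x,s')>0$ then $\alpha(s')$ has been observed after $y$.
Thus $T(y,\alpha(s'))\ge\tau$, and $T(x,s')\ge\tau-\Delta(x,y)>0$.

(c) From $\ln m\le\ln(4/\eta^2)+m\eta^2/4$ and \eqref{eq:m}, we obtain
\[
\hat\epsilon(x)^2<\frac2m\Bigl(|S|+\ln\frac{8|S||A|}{\eta^2\delta}\Bigr)+\frac{\eta^2}2\le\eta^2 .
\]
Hence $w(x')<\eta+\tau/4\le\tau/2$.
By (b), $q$ and $T(x)$ have the same support, so
$qf-T(x)f\le\frac L2\|q-T(x)\|_1\le Lw(x)\le L\kappa$.

(d) By (a) and induction on $k$, the iterate $V_k$ is at least the policy's expected $k$-step return on the states of $Z$.
Let $k\to\infty$.
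\end{proof}

\subsection{Proofs about the safe set and the exploration set}

One maximality statement gives both the soundness and the completeness of \textsc{Expand}.

\begin{lemma}\label{lem:safe}
After each call to \textsc{Expand}, $\hZ$ is maximal among the communicating sets $Z$ with $Z_0\subset Z\subset Z_0\cup\Ztight$.
Consequently $\hZ$ is safe and $\hZ\subset\Zsafe$.
\end{lemma}

\begin{proof}
Let $Z^-$ be the value of $\hZ$ before the call.
It belongs to the stated family, by Assumption~\ref{as:init} at the first call and afterwards by induction, since $\Ztight$ only grows.
By Lemma~\ref{lem:models}(b), the deletion rules see the true successors.
When none applies, $Y$ is closed by (E3), and each of its states has paths in $Y$ from and to $Z^-$ by (E1) and (E2).
Since $Z^-$ is communicating, so is $Y$, by Fact~\ref{fact:graph}.

For maximality, let $Z\supset Z^-$ be any member of the family.
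Initially $Z\subset Y$.
While this holds, no rule applies to a pair $x=(s,a)\in Z\setminus Z^-$.
Indeed, take a shortest path in $Z$ from the states of $Z^-$ to $s$, and a shortest one from a successor of $x$ to the states of $Z^-$.
As $Z^-$ is closed, neither uses a pair of $Z^-$, so (E1) and (E2) do not apply.
Nor does (E3), since $Z$ is closed.
Thus $Z\subset Y$ at the end.

The new $\hZ$ is closed and has nonnegative rewards, so it is safe.
After any of its pairs, a policy in $\Pi(\hZ)$ can reach $\sinit$ almost surely and take a pair of $Z_0$ there.
Hence $\hZ\subset\Zsafe$.
\end{proof}

Maximality is what allows \textsc{Plan} to discard an edge when its search finds nothing to explore.

\begin{lemma}\label{lem:plan}
At all times $\Zunsafe\cap\Zsafe=\emptyset$.
Each call to \textsc{Plan} terminates, and then either $\Zgoal\subset\hZ$, or $\Zexplore$ is a nonempty subset of $\hZ$ that contains no known pair.
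\end{lemma}

\begin{proof}
The two sets are disjoint initially.
Assume that they are disjoint at the start of a pass that does not stop, so that its search exhausts the queue with $\Zexplore=\emptyset$.
Suppose that some $e\in\Zedge$ lies in $\Zsafe$, and take $\tilde Z$ from Assumption~\ref{as:sim} with $Z=\hZ$.
Then $\tilde Z\subset\Zsafe\setminus\hZ$, so no pair of $\tilde Z$ is barred from the queue.
Each pair of $\tilde Z$ that the search visits is tight, since otherwise its analogue in $\hZ$ would enter $\Zexplore$.
By Lemma~\ref{lem:models}(b), the search therefore continues through its true successors.
By induction along the trajectories from $e$, all of $\tilde Z$ is visited, and so $\tilde Z\subset\Ztight$.
But $\hZ\cup\tilde Z$ is closed, and each state of $\tilde Z$ has paths in $\tilde Z$ from and to $\hZ$.
So $\hZ\cup\tilde Z$ is communicating, contrary to Lemma~\ref{lem:safe}.
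Thus adding $\Zedge$ to $\Zunsafe$ preserves disjointness.

For termination, we show that such a pass strictly enlarges $\Zunsafe$.
Every pair of $\hZ$ is in $Z_0$ or is tight, so by (C3) and Lemma~\ref{lem:models}(b) its candidates are supported on the states of $\hZ$.
Since $\Zgoal\not\subset\hZ$, some optimistic trajectory from $\sinit$ has a first pair outside $\hZ$, and this pair lies in $\Zedge$.
By Lemma~\ref{lem:models}(d) with $Z=\Zsafe$, the value $\Vgoal(\sinit)$ is finite.
By \eqref{eq:bellman}, so are all rewards and values along the trajectory.
Hence that pair was not yet in $\Zunsafe$.

Finally, each $y\in\Zexplore$ has $\Delta(x,y)\le\tau/4$ for some $x$ that is not tight.
By Lemma~\ref{lem:models}(c), $y$ is not known.
\end{proof}

\subsection{Proofs about the three policies}

It remains to prove the two drift inequalities.
The first covers both $\piexplore$ and $\piswitch$.

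\begin{lemma}\label{lem:travel}
Let $\emptyset\ne G\subset\hZ$, and let $\opt V,\opt\pi,\opt T$ be optimistic for the reward $r_G$ and the discount $\beta=c^{1/H}$.
Then $\opt\pi\in\Pi(\hZ)$, and $W_G=\opt V/\max_{s\in\hZ}\opt V(s)$ takes values in $[c/2,1]$ on the states of $\hZ$.
If $s\in\hZ$ and the pair $x=(s,\opt\pi(s))$ is known and not in $G$, then
\[
T(x)W_G\ge W_G(s)+\kappa .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:models}(d), $\opt V$ is finite and nonnegative on the states of $\hZ$.
The maximizing pair in \eqref{eq:bellman} therefore has finite reward at these states, which means that $\opt\pi\in\Pi(\hZ)$.
By \eqref{eq:bellman} and Lemma~\ref{lem:models}(a),
\[
\opt V(s)\ge r_G(s,a)+\beta\,T(s,a)\opt V\qquad\text{for all }(s,a)\in\hZ .
\]
Let $s^+$ maximize $\opt V$ on the states of $\hZ$.
Taking $(s,a)\in G$ shows that $\opt V(s^+)\ge1$, so $W_G$ is well defined.
The same inequality shows that $\beta^kW_G(s_k)$ is a nonnegative supermartingale under any policy in $\Pi(\hZ)$.
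Since $\hZ$ is communicating, we may use the policy of Assumption~\ref{as:com} for $s^+$.
Stopping at $s^+$ or after $\Hcom$ steps, whichever comes first, gives
\[
W_G(s)\ge\tfrac12\beta^{\Hcom}\ge c/2\qquad\text{for all }s\in\hZ .
\]

Now let $x=(s,\opt\pi(s))$ be known and not in $G$.
Its reward is zero, so \eqref{eq:bellman} and Lemma~\ref{lem:models}(c) give
$W_G(s)=\beta\,\opt T(x)W_G\le\beta\,(T(x)W_G+\kappa)$.
Since $1/\beta-1\ge\ln(1/c)/H\ge1/H$, we conclude that
\[
T(x)W_G-W_G(s)\ge(1/\beta-1)W_G(s)-\kappa\ge\frac c{2H}-\kappa\ge\kappa .\qedhere
\]
\end{proof}

The second inequality covers $\pigoal$.
It uses only the Bellman equation and the boundedness of $V^{\mathcal A}$, so it needs no control over later updates or later failures of the intervals.

\begin{lemma}\label{lem:goal}
In goal mode, define
\[
D_t=\Vgoal(s_t)-V^{\mathcal A}(p_t),\qquad F_t=\tfrac12(1-\gamma)\max\{D_t-\epsilon/2,\ 0\}.
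\]
Then $F_t\in[0,1]$.
If $x_t$ is known, then step $t+1$ is also in goal mode, and $\E_tF_{t+1}\ge F_t+\kappa b_t$, where $b_t$ is the indicator that step $t$ is suboptimal.
\end{lemma}

\begin{proof}
We have $D_t\le2/(1-\gamma)$, so $F_t\in[0,1]$.
By Lemma~\ref{lem:plan}, the reward used in \textsc{Plan} equals $R$ on the closed set $\Zsafe$, and $\Zgoal\subset\hZ\subset\Zsafe$.
Lemma~\ref{lem:models}(d) therefore gives
\begin{equation}\label{eq:optimism}
0\le V^{\pisafe}(s)\le\Vgoal(s)\le\frac1{1-\gamma}\qquad\text{for all }s\in\Zgoal .
\end{equation}

Let $x_t$ be known.
It is tight, so its true successors are its successors under $\Tgoal$, and these are states of $\Zgoal$.
No update occurs, so the next step is in goal mode.
By \eqref{eq:bellman}, \eqref{eq:optimism} and Lemma~\ref{lem:models}(c), and by the definition of $V^{\mathcal A}$,
\begin{align*}
\Vgoal(s_t)&\le R(x_t)+\gamma\,\E_t\Vgoal(s_{t+1})+\kappa/(1-\gamma),\\
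V^{\mathcal A}(p_t)&=R(x_t)+\gamma\,\E_tV^{\mathcal A}(p_{t+1}).
\end{align*}
Subtracting, and using $\kappa/(1-\gamma)\le(1-\gamma)\epsilon/2$, we get
\[
D_t-\epsilon/2\le\gamma\,\E_t[D_{t+1}-\epsilon/2].
\]
Taking positive parts gives $F_t\le\gamma\,\E_tF_{t+1}$, and hence $\E_tF_{t+1}-F_t\ge(1-\gamma)F_t\ge0$.
If step $t$ is suboptimal, then $D_t>\epsilon$ by \eqref{eq:optimism}, and so $(1-\gamma)F_t\ge\epsilon(1-\gamma)^2/4\ge\kappa$.
\end{proof}

\end{document}
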